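\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{corollary}[definition]{Corollary}

\newcommand{\f}{\varphi}
\newcommand{\bo}{{\circ}}
\newcommand{\bon}{{\bullet}}
\newcommand{\st}{{\star}}
\newcommand{\conj}{\mathbin{\&}}
\newcommand{\LL}{\mathrm{L}}
\newcommand{\0}{\overline{0}}
\newcommand{\1}{\overline{1}}

\begin{document}

\title{Exponential speed-up by consistency operators\\ over MTL and IMTL}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Coniglio, Esteva and Godo obtained logics of formal inconsistency by adding a consistency operator to fuzzy logics, and proved that these expansions are conservative. We show that the operator cannot in general be eliminated efficiently. Proofs are taken in Hilbert calculi with finitely many schemata and no substitution rule. For infinitely many $n$ we construct a theorem of MTL of length $O(n)$ that has a proof of $O(n)$ lines with the operator, but needs $2^{\Omega(n)}$ lines without it, even in IMTL. This is optimal up to the constant in the exponent: over any finitely axiomatized semilinear extension of MTL, an $\ell$-line proof of an operator-free formula can be replaced by an operator-free proof of $2^{O(\ell)}$ lines. Over extensions of WNM by finitely many axioms, polynomially many lines suffice. The same results hold for the inconsistency operator and for the Monteiro--Baaz $\triangle$.
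\end{abstract}

\section{Introduction}

In a borderline case of a vague predicate, a sentence and its negation may both be true to a positive degree. A fuzzy logic whose consequence relation preserves degrees of truth can therefore tolerate contradictions. The Logics of Formal Inconsistency (LFIs, see~\cite{CCM}) combine such tolerance with a connective $\bo$ that marks the formulas whose contradictions remain explosive. Coniglio, Esteva and Godo~\cite{CEG} brought the two subjects together. To each semilinear extension $\LL$ of the monoidal t-norm based logic MTL they associated an expansion $\LL_\bo$, whose degree-preserving companion is an LFI unless $\LL$ is pseudo-complemented.

A basic result of their paper is that $\LL_\bo$ is conservative over $\LL$ \cite[Proposition~4.7]{CEG}. The argument is semantical: every $\LL$-chain carries a two-valued consistency operator, so every countermodel can be expanded. It gives no information on how much a proof has to grow when $\bo$ is removed from it.

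Here we study that growth, for calculi with finitely many schemata and no substitution rule. Let $\f$ be a formula without $\bo$ that has an $\LL_\bo$-proof of $\ell$ lines. We obtain three results.
\begin{enumerate}
\item If $\LL$ lies between MTL and its involutive extension IMTL, then $\f$ may need $2^{\Omega(\ell)}$ lines in $\LL$, for infinitely many $\ell$ (Theorem~\ref{main}).
\item For every finitely axiomatized semilinear extension $\LL$ of MTL, $2^{O(\ell)}$ lines suffice (Theorem~\ref{upper}).
\item If $\LL$ extends the weak nilpotent minimum logic WNM by finitely many axioms, $\ell^{O(1)}$ lines suffice (Theorem~\ref{wnm}).
\end{enumerate}
All three also apply to the crisp, minimal and maximal consistency operators of~\cite{CEG}, to the inconsistency operator $\bon$, and to $\triangle$.

Exponential lower bounds on the number of lines in non-classical Hilbert calculi go back to Hrube\v s~\cite{Hru}. Je\v r\'abek~\cite{Jer} extended them to modal and superintuitionistic logics of infinite branching. He showed that the substitution rule gives an exponential speed-up there, and related that rule to bimodal expansions. This is the closest precedent we know for a speed-up by a conservative connective. Jalali~\cite{Jal} obtained lower bounds for substructural logics contained in a superintuitionistic logic of infinite branching, a hypothesis that prelinearity excludes. More recent work treats affine linear logic~\cite{AJ}, and gaps between the calculi of logics with different theorems~\cite{Akb}. In our setting the logics are prelinear, and the two calculi prove the same formulas of their common language. We know of no published estimate of the cost of eliminating $\bo$ or $\triangle$ over MTL.

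The source of the speed-up is that $\bo$ allows a formula to be defined by cases, so that one instance of associativity can serve exponentially many cases. For the lower bound we evaluate proofs in non-associative chains. The information that distinguishes the cases is placed in a coordinate that has no influence on the rest of a truth value. A short proof then uses too few instances of associativity to cover all cases. The counting of critical axiom instances is in the spirit of~\cite{Hru}. We also use Jenei's rotation construction~\cite{Jen} and the monotone expanders of Bourgain and Yehudayoff~\cite{BY}.

Sections~\ref{pre1} and~\ref{pre2} collect what we need about the logics and about lengths of proofs. Section~\ref{speed} contains the speed-up theorem, and Section~\ref{opt} shows that it is optimal. Weak nilpotent minimum logics are treated in Section~\ref{secwnm}, and Section~\ref{concl} lists the questions that remain.

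\section{Preliminaries I: fuzzy logics with consistency operators}\label{pre1}

\paragraph{Base logics.}
The language of MTL~\cite{EG} has the connectives $\wedge,\conj,\to,\0$. The connectives $\neg,\vee,\leftrightarrow,\1$ are the usual abbreviations, and $\f^2$ is $\f\conj\f$. The only rule is modus ponens, and the axiom schemata are
\[
\begin{array}{ll}
\text{(A1)} & (\f\to\psi)\to((\psi\to\chi)\to(\f\to\chi))\\
\text{(A2), (A3)} & \f\conj\psi\to\f,\qquad \f\conj\psi\to\psi\conj\f\\
\text{(A4), (A5)} & \f\wedge\psi\to\f,\qquad \f\wedge\psi\to\psi\wedge\f\\
\text{(A6)} & \f\conj(\f\to\psi)\to\f\wedge\psi\\
\text{(A7a)} & (\f\to(\psi\to\chi))\to(\f\conj\psi\to\chi)\\
\text{(A7b)} & (\f\conj\psi\to\chi)\to(\f\to(\psi\to\chi))\\
\text{(A8)} & ((\f\to\psi)\to\chi)\to(((\psi\to\f)\to\chi)\to\chi)\\
\text{(A9)} & \0\to\f.
\end{array}
\]
IMTL adds $\neg\neg\f\to\f$, and WNM adds $\neg(\f\conj\psi)\vee(\f\wedge\psi\to\f\conj\psi)$.

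By a \emph{base logic} we mean an extension $\LL$ of MTL, in the same language and by finitely many axiom and rule schemata, that is \emph{semilinear}, i.e.\ strongly complete with respect to $\LL$-chains. Every extension by finitely many axioms is a base logic. We say that $\LL$ \emph{lies between MTL and IMTL} if its axioms and rules are derivable in IMTL. An example is the logic $\mathrm{MTL}^{\neg\neg}$ of~\cite{CEG}, which adds to MTL the rule $\neg\neg\f\,/\,\f$.

\paragraph{Consistency operators.}
The logic $\LL_\bo$ adds to $\LL$ the axioms $\neg(\f\wedge\neg\f\wedge\bo\f)$, $\bo\1$ and $\bo\0$, and the rules
\[
\text{(Cong)}\ \ \frac{(\f\leftrightarrow\psi)\vee\delta}{(\bo\f\leftrightarrow\bo\psi)\vee\delta}
\qquad\qquad
\text{(Coh)}\ \ \frac{(\neg\neg\f\wedge(\f\to\psi))\vee\delta}{(\bo\f\to\bo\psi)\vee\delta}.
\]
Its chains are the $\LL$-chains with an operation $\bo$ that satisfies $x\wedge\neg x\wedge\bo x=0$ and $\bo0=\bo1=1$, and is non-decreasing on $\{x:\neg x=0\}$. The logics $\LL_\bo^c$, $\LL_\bo^{min}$ and $\LL_\bo^{dat}$ add, respectively, the axioms
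\[
\bo\f\vee\neg\bo\f,\qquad \f\vee\neg\f\vee\neg\bo\f,\qquad \bo\f\to\f\vee\neg\f.
\]
The logic $\LL_\bo^{max}$ adds the rule $\neg\neg\f\vee\delta\,/\,\bo\f\vee\delta$.

In the chains of the dual logic $\LL_\bon$ we have $\bon x=1$ whenever $x\wedge\neg x\ne0$, we have $\bon0=\bon1=0$, and $\bon$ is non-increasing on $\{x:\neg x=0\}$. In the chains of $\LL_\triangle$ we have $\triangle1=1$ and $\triangle x=0$ for $x<1$. All these logics are given by finitely many schemata and are strongly complete with respect to their chains; see~\cite{CEG}. We shall use only two further properties of them.

\begin{definition}
Let $\LL$ be a base logic. A \emph{consistency expansion} of $\LL$ is a logic $\LL'$ obtained by adding a unary connective $\st$ and finitely many schemata, that is strongly complete with respect to its chains and satisfies the following conditions.
\begin{itemize}
\item[{\rm(E1)}] Some formula ${\sim}p$ defines the G\"odel negation in every $\LL'$-chain: ${\sim}0=1$, and ${\sim}x=0$ for $x>0$.
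\item[{\rm(E2)}] There are a $\st$-free formula $t(p)$ and $i\in\{0,1\}$ such that every $\LL$-chain becomes an $\LL'$-chain on putting $\st x=i$ if $t(x)=1$, and $\st x=\neg i$ otherwise.
\end{itemize}
\end{definition}

By (E2), every consistency expansion is conservative.

\begin{lemma}
The logics $\LL_\bo$, $\LL_\bo^c$, $\LL_\bo^{min}$, $\LL_\bo^{dat}$, $\LL_\bo^{max}$, $\LL_\bon$ and $\LL_\triangle$ are consistency expansions of the base logic $\LL$.
\end{lemma}

\begin{proof}
Take the following data.
\[
\begin{array}{l|c|c|c}
 & {\sim}p & t(p) & i\\ \hline
\LL_\bo,\ \LL_\bo^c,\ \LL_\bo^{min},\ \LL_\bo^{dat} & \neg p\wedge\bo p & p\vee\neg p & 1\\
\LL_\bo^{max} & \neg p\wedge\bo p & \neg(p\wedge\neg p) & 1\\
\LL_\bon & \neg p\wedge\neg\bon p & p\vee\neg p & 0\\
\LL_\triangle & \triangle\neg p & p & 1
\end{array}
\]
In a chain, if $x>0$ and $\neg x>0$, then $\bo x=0$ and $\bon x=1$. This gives (E1). The operations in (E2) are the least consistency operator, the greatest one, the greatest inconsistency operator, and $\triangle$.
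\end{proof}

\section{Preliminaries II: lengths of proofs and monotone expanders}\label{pre2}

\paragraph{Lengths of proofs.}
A \emph{proof} is a sequence of formulas, its \emph{lines}, each of which follows from earlier ones by an instance of a schema. We regard axioms as rules without premises. There is no substitution rule. We write $\lambda_\LL(\f)$ for the least number of lines in an $\LL$-proof of $\f$. In the length of a formula, a variable counts as one symbol. Implicit constants may depend on the calculi.

We shall often use the following consequence of completeness. If a fixed rule preserves the value $1$ in all $\LL$-chains, then it has a fixed derivation, so each of its instances costs $O(1)$ lines. In particular, changing the finite axiomatization of a consequence relation changes $\lambda_\LL$ by at most a constant factor. The next lemma is also standard (cf.~\cite{CR}).

\begin{lemma}\label{skeleton}
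Suppose that a $\st$-free formula $\f$ has an $\LL'$-proof of $\ell$ lines. Then $\f$ is a substitution instance of a $\st$-free formula that has an $\LL'$-proof with $\ell$ lines and $O(\ell)$ distinct subformulas.
\end{lemma}

\begin{proof}
Each inference arises from a schema by a substitution $s$. Let $\Sigma$ collect, over all inferences, the formulas $s(G)$ with $G$ a subformula of the schema. Then $|\Sigma|=O(\ell)$. If $\psi$ is a variable or $\psi\notin\Sigma$, let $\tilde\psi$ be a new variable $p_\psi$. Otherwise let $\tilde\psi$ keep the main connective of $\psi$, with the arguments translated recursively. The translation maps each inference of the proof to an instance of the same schema. The new proof has at most $3|\Sigma|$ subformulas, and it ends with $\tilde\f$, which is as required.
\end{proof}

Substituting throughout a proof does not change its number of lines. So in proving upper bounds we may assume that the given proof has $O(\ell)$ subformulas.

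\paragraph{Monotone expanders.}
Consider bipartite graphs whose left and right sides are copies of $\{1,\dots,N\}$. A matching is \emph{monotone} if it is the graph of a strictly increasing partial map. We use the following theorem in the form stated in \cite[Theorem~1]{DSW}.

\begin{theorem}[Bourgain and Yehudayoff~\cite{BY}]
There are $d$ and $\eta>0$ such that, for infinitely many $N$, some union of $d$ monotone matchings has the following property: every set $A$ of at most $N/2$ left vertices has at least $(1+\eta)|A|$ neighbours.
\end{theorem}

Add the identity matching to such a graph, keeping parallel edges, and call the result $G_n$, where $n=2N\ge4$. All its degrees lie between $1$ and $d+1$. Put $\varepsilon=\eta/(20+5\eta)$.

\begin{corollary}\label{cut}
If $S$ is a set of vertices of $G_n$ with $n/5<|S|<4n/5$, then at least $\varepsilon n$ edges have exactly one end in $S$.
\end{corollary}

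\begin{proof}
Let $e$ be the number of these edges, and let $A$ and $B$ be the left and right parts of $S$. Passing to the complement if necessary, assume that $|A|\le N/2$. The identity matching gives $e\ge|B|-|A|$, and expansion gives $e\ge(1+\eta)|A|-|B|$. Hence $2e\ge\eta|A|$, and $n/5<|S|\le2|A|+e\le(4/\eta+1)e$.
\end{proof}

\section{An exponential speed-up by consistency operators}\label{speed}

\subsection{The formulas $\f_n$}

Our formulas describe a process in which each vertex of $G_n$ holds a token. A carrier transports a charge along each edge in turn, and in a second round it undoes all the transfers. Whether the charge of an edge is actually present will depend on a case distinction.

Number the edges $1,\dots,r$, one matching after another, and in increasing order within each matching. Put $h=2r$ and $m=4r$, so that $m=O(n)$. The process has steps $1,\dots,m$. Steps $2k-1$ and $h+2k-1$ \emph{visit} the left end of edge $k$. Steps $2k$ and $h+2k$ visit its right end.

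For $0\le\tau\le m$ let
\[
C_\tau=\{(v,j): \text{the vertex $v$ is visited exactly $j$ times in the first $\tau$ steps}\}.
\]
The elements of $X=\bigcup_\tau C_\tau$ are the \emph{tokens}. Each $C_\tau$ has one token for each vertex, and each token lies in $C_\tau$ for an interval of values of $\tau$. Step $\tau$ removes one token $x_\tau$ and \emph{creates} one token $y_\tau$. We take further symbols $s_0,\dots,s_m$ for the states of the carrier.

For an edge $k$ and a token $x$, define the charge $\chi_k(x)$ as follows.
\begin{itemize}
\item It is $-1$ if $x$ belongs to the left end of $k$ and is created at a step $\tau$ with $2k-1\le\tau<h+2k-1$.
\item It is $+1$ if $x$ belongs to the right end of $k$ and is created at a step $\tau$ with $2k\le\tau<h+2k$.
\item It is $0$ otherwise.
\end{itemize}
Put $\chi_k(S)=\sum_{x\in S}\chi_k(x)$ and $\chi_k(s_\tau)=-\chi_k(C_\tau)$. The latter is nonzero only for $\tau=2k-1$ and $\tau=h+2k-1$. For a token or state $z$ let $K(z)=\{k:\chi_k(z)\ne0\}$. Let $K_\tau$ be the set of edges at the vertex visited by step $\tau$. The definitions give:
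\begin{itemize}
\item[(F1)] $K(z)=\emptyset$ for $z\in C_0\cup C_m\cup\{s_0,s_m\}$.
\item[(F2)] $K(z)\subseteq K_\tau$ for $z\in\{s_{\tau-1},x_\tau,s_\tau,y_\tau\}$, and $1\le|K_\tau|\le d+1$.
\item[(F3)] If $S\subseteq C_h$, then $\chi_k(S)\ne0$ iff exactly one end of $k$ has its token in $S$.
\end{itemize}

Take a propositional variable $z^\alpha$ for each token or state $z$ and each map $\alpha\colon K(z)\to\{0,1\}$. If $\alpha$ has a larger domain, $z^\alpha$ refers to its restriction. If $K(z)=\emptyset$ we just write $z$. Take also variables $q_{k,0}$ and $q_{k,1}$ for each edge, and put
\[
\pi_{k,j}=\neg(q_{k,1-j}\conj\neg q_{k,j}),\qquad
\pi_\alpha=\bigwedge_{k\in\operatorname{dom}\alpha}\pi_{k,\alpha(k)},
\]
\[
\gamma_\tau=\bigwedge_{\alpha\colon K_\tau\to\{0,1\}}
\bigl(\pi_\alpha\conj(s_{\tau-1}^\alpha\conj x_\tau^\alpha)\to s_\tau^\alpha\conj y_\tau^\alpha\bigr).
\]
For lists of formulas put $\langle\,\rangle=\1$ and $\langle z_1,\dots,z_j\rangle=z_1\conj\langle z_2,\dots,z_j\rangle$. Let $C_\tau^-$ and $C_\tau^+$ be the left and right tokens of $C_\tau$, listed in the order of their vertices. For $\tau\in\{0,m\}$ put $P_\tau=s_\tau\conj(\langle C_\tau^-\rangle\conj\langle C_\tau^+\rangle)$, which makes sense by (F1).

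\begin{definition}
Let $\Gamma_0=P_0$ and $\Gamma_\tau=\Gamma_{\tau-1}\conj\gamma_\tau$. The formula $\f_n$ is $\Gamma_m\to P_m$.
\end{definition}

By (F2) the formulas $\gamma_\tau$ have bounded length, so $\f_n$ has length $O(n)$.

\subsection{Short proofs with a consistency operator}

Monotonicity of the matchings lets us run the process on four stacks in linear time. This connection between monotone graphs and stack machines is known from~\cite{DW}.

\begin{proposition}\label{short}
In every consistency expansion $\LL'$ of a base logic, $\f_n$ has a proof with $O(n)$ lines and $O(n^2)$ symbols.
\end{proposition}

\begin{proof}
Put $\beta_{k,0}={\sim}(q_{k,1}\conj\neg q_{k,0})$ and $\beta_{k,1}=\neg\beta_{k,0}$. For a token or state $z$ let
\[
\hat z=\bigvee_{\alpha\colon K(z)\to\{0,1\}}\Bigl(z^\alpha\wedge\bigwedge_{k\in K(z)}\beta_{k,\alpha(k)}\Bigr),
\]
with $\hat z=z$ if $K(z)=\emptyset$.

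Consider an evaluation in a non-trivial $\LL'$-chain. By (E1), for each $k$ there is $\sigma(k)\in\{0,1\}$ with $\beta_{k,\sigma(k)}=1$ and $\beta_{k,1-\sigma(k)}=0$. So $\hat z$ has the value of $z^\sigma$. If $\sigma(k)=0$, then clearly $\pi_{k,0}=1$. If $\sigma(k)=1$, then $q_{k,1}\conj\neg q_{k,0}>0$, so $q_{k,0}<q_{k,1}$ and $\pi_{k,1}=1$. Hence
\begin{equation}\label{local}
\gamma_\tau\to(\hat s_{\tau-1}\conj\hat x_\tau\to\hat s_\tau\conj\hat y_\tau)
\end{equation}
is a theorem of $\LL'$. These formulas have bounded length, so up to renaming of variables there are finitely many of them. Each therefore has a proof of bounded size.

Let $z_1,\dots,z_N$ be the list $C_\tau^-$. A \emph{configuration} at time $\tau$ is a formula
\[
\Gamma_\tau\to\hat s_\tau\conj\bigl((A\conj A')\conj(B\conj B')\bigr),
\]
where $A=\langle\hat z_{j-1},\dots,\hat z_1\rangle$ and $A'=\langle\hat z_j,\dots,\hat z_N\rangle$ for some $j$, called the left pointer. The formulas $B$ and $B'$ are formed in the same way from $C_\tau^+$ and a right pointer.

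The configuration at time $0$ with both pointers at $1$ is an instance of a fixed theorem of MTL. Moving a pointer by one place exchanges a factor $A\conj(z\conj D)$ with $(z\conj A)\conj D$, and costs $O(1)$ lines. When the left pointer is at the vertex visited by step $\tau$, we pass from time $\tau-1$ to time $\tau$ using (\ref{local}) and the rule
\[
\frac{\Gamma\to s\conj((A\conj(x\conj D))\conj R)\qquad\gamma\to(s\conj x\to s'\conj y)}
{\Gamma\conj\gamma\to s'\conj((A\conj(y\conj D))\conj R)},
\]
which is valid in MTL-chains. Right vertices are treated symmetrically.

While one matching is processed, both pointers move only forwards. Afterwards we return them to $1$. There are $2(d+1)$ such passes, so we reach time $m$, with both pointers at $1$, in $O(n)$ lines. One more fixed rule gives $\f_n$. Every line is an instance of one of finitely many formulas under a substitution by formulas of length $O(n)$.
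\end{proof}

In particular, by conservativeness, $\f_n$ is a theorem of MTL.

\subsection{Non-associative chains}

Let $M$ be the set of non-negative elements of a totally ordered abelian group. Let $\kappa\colon M^2\to\{0,1\}$ be symmetric, with $\kappa(0,a)=1$ for all $a$. On $H=M\times\{0,1\}$ define
\[
(a,i)\le(b,j)\quad\text{iff}\quad a>b,\ \text{or}\ a=b\text{ and }i\le j,
\]
\[
(a,i)\cdot(b,j)=(a+b,\ ij\,\kappa(a,b)).
\]
The product is commutative and monotone, and its unit is the top element $1=(0,1)$. It has the residuum
\[
(a,i)\to(b,j)=
\begin{cases}
(0,1) & \text{if } a>b,\\
(b-a,1) & \text{if } a\le b \text{ and } i\,\kappa(a,b-a)\le j,\\
(b-a,0) & \text{otherwise.}
\end{cases}
\]

We apply the disconnected rotation of~\cite{Jen} to $H$. Let $H'=\{x':x\in H\}$ be a reversed copy of $H$, placed below $H$, and put $0=1'$. On $\mathbf A_\kappa=H\cup H'$ let $\neg$ exchange $x$ and $x'$, and let $\wedge$ be the minimum. For $x,y\in H$ and arbitrary $u,v$ put
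\[
x\cdot y'=y'\cdot x=(x\to y)',\qquad x'\cdot y'=0,\qquad u\to v=\neg(u\cdot\neg v).
\]
This extends the residuum of $H$, the element $1$ is still a unit, and $u\to0=\neg u$. We interpret $\conj$ by the product.

Since $H$ need not be associative, we check residuation. The condition $u\cdot v\le\neg w$ is false if none of $u,v,w$ lies in $H'$, and true if at least two do. If they are $x,y,z'$ in some order, with $x,y,z\in H$, it says that $x\cdot y\le z$. So the condition is symmetric in $u,v,w$. It follows that $u\cdot w\le v$ iff $w\le u\to v$.

\begin{definition}
Let $W\subseteq M$. We say that $\kappa$ is \emph{associative on $W$} if the number $\kappa(a,b)\,\kappa(a+b,c)$ is invariant under permutations of $a,b,c$ whenever $a$, $b$, $c$, $a+b$, $a+c$ and $b+c$ all lie in $W$.
\end{definition}

The point of the next lemma is that $W$ is chosen before $\kappa$.

\begin{lemma}[Partial soundness]\label{sound}
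Fix an {\rm IMTL}-proof of $\ell$ lines and a weight $\omega(p)\in M$ for each variable $p$. There is $W\subseteq M$ with $|W|\le6\ell$ and the following property. If $\kappa$ is associative on $W$, and $e$ is an $\mathbf A_\kappa$-evaluation with $e(p)\in\{(\omega(p),0),(\omega(p),1)\}$ for all $p$, then $e$ gives every line the value $1$.
\end{lemma}

\begin{proof}
Call $a$ the \emph{shadow} of $(a,i)$, and call the symbol $a'$ the shadow of $(a,i)'$. By the formulas above, the shadows of $u\wedge v$, $u\cdot v$ and $u\to v$ are determined by those of $u$ and $v$, independently of $\kappa$. So the shadow of $e(\psi)$ depends only on $\psi$ and $\omega$.

In every $\mathbf A_\kappa$ we have $1\to v=v$ and $v\le u\to v$, and $u\to v=1$ iff $u\le v$. These facts, together with residuation, commutativity and linearity, validate modus ponens, (A2)--(A6), (A8) and (A9). The involution axiom holds by construction.

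An instance of a remaining axiom, with arguments of values $x,y,z$, follows from a single equivalence
\begin{equation}\label{exch}
(u\cdot v)\cdot w\le z\quad\text{iff}\quad(u\cdot w)\cdot v\le z.
\end{equation}
For (A1), (A7a) and (A7b) we take for $(u,v,w)$, respectively,
\[
(x\to y,\ x,\ y\to z),\qquad(x,\ x\to(y\to z),\ y),\qquad(x,\ y,\ x\cdot y\to z).
\]
In each case the left side of (\ref{exch}) holds by residuation, and the right side gives the axiom.

The left side of (\ref{exch}) is equivalent to $u\cdot v\le\neg(w\cdot\neg z)$, which is symmetric in the two pairs $\{u,v\}$ and $\{w,\neg z\}$. The right side is the same condition for another pairing of $u,v,w,\neg z$. If none of these four elements lies in $H'$, both sides are false. If at least two do, both are true. If exactly one does, say $g'$, each side says that a product of the other three is at most $g$. In that case let $a,b,c$ be the shadows of those three, and put them and their pairwise sums into $W$. Associativity of $\kappa$ on $W$ makes the two products equal.

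Which case occurs, and what $a,b,c$ are, depends only on shadows. So $W$ does not depend on $\kappa$ or $e$.
\end{proof}

\subsection{The lower bound}

Let $M$ be the non-negative cone of $\mathbb Z\times\mathbb Z^X\times\mathbb Z^r$ under a lexicographic order in which the three blocks come in the order written. Put $T=(1,0,0)$. For $\sigma\in\{0,1\}^r$ and $S\subseteq X$ with characteristic vector $\mathbf 1_S$, define
\[
[S]_\sigma=\bigl(0,\ \mathbf 1_S,\ (\sigma(k)\chi_k(S))_{k\le r}\bigr),\qquad[S]^*_\sigma=T-[S]_\sigma.
\]
These elements lie in $M$. The first two blocks of such an element determine $S$, and also whether the element is starred. Assign the weights
\[
\omega(x^\sigma)=[\{x\}]_\sigma\quad(x\in X),\qquad\omega(s_\tau^\sigma)=[C_\tau]^*_\sigma,
\]
and give weight $0$ to all other variables. The weight of $z^\sigma$ depends only on the restriction of $\sigma$ to $K(z)$, so this defines a single function $\omega$. For every $\alpha\colon K_\tau\to\{0,1\}$ we have
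\begin{equation}\label{cons}
\omega(s_{\tau-1}^\alpha)+\omega(x_\tau^\alpha)=\omega(s_\tau^\alpha)+\omega(y_\tau^\alpha),
\end{equation}
since both sides equal $[C_{\tau-1}\cap C_\tau]^*_\sigma$ for any $\sigma$ extending $\alpha$.

\begin{lemma}\label{gap}
If $W\subseteq M$ and $|W|<2^{\varepsilon n}$, then some $\sigma$ satisfies:
\begin{itemize}
\item[{\rm(G)}] if $S\subseteq C_h$, and $[S]_\sigma$ or $[S]^*_\sigma$ lies in $W$, then $|S|\le n/5$ or $|S|\ge4n/5$.
\end{itemize}
\end{lemma}

\begin{proof}
Choose $\sigma$ uniformly at random. An element $a\in W$ can violate (G) for only one set $S$ and one choice of star, both read off from its first two blocks. By (F3) and Corollary~\ref{cut}, such an $S$ has $\chi_k(S)\ne0$ for at least $\varepsilon n$ edges $k$. For each of them, the third block of $a$ allows at most one value of $\sigma(k)$. So $a$ violates (G) with probability at most $2^{-\varepsilon n}$, and the union bound applies.
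\end{proof}

Fix $W$ and $\sigma$ satisfying (G), and drop the subscript $\sigma$. We now construct a function $\kappa$ that is associative on $W$. Condition (G) says that every division of $C_h$ represented in $W$ has a distinctly larger side. We use this much as one uses a tangle in graph theory~\cite{RS}.

A \emph{face} is a subset of some $C_\tau$. A token is \emph{early} if it lies in some $C_\tau$ with $\tau\le h$, and a face is early if all its tokens are. A face that is not early is contained in some $C_\tau$ with $\tau>h$. Since each token exists during an interval, we obtain:
\begin{itemize}
\item[(F4)] If a face is not early, then its early tokens lie in $C_h$.
\end{itemize}

A pair or triple of elements of $M$ is \emph{compatible} if, up to order, it has one of the forms
\[
([S_1],\dots,[S_j])\qquad\text{or}\qquad([U]^*,[S_1],\dots,[S_{j-1}]).
\]
Here the $S_i$ are non-empty, pairwise disjoint subsets of a face $U$, and in the first form $U$ is their union. We call $U$ the \emph{support} of the tuple.

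For faces $S$ and $U$ define the \emph{sizes} $\|[S]\|=|S|$ and $\|[U]^*\|=n-|U|$. Call $[S]$ \emph{heavy} if $S$ contains at least $3n/5$ early tokens, and call $[U]^*$ heavy if $|U|\le2n/5$. We have $[S]+[S']=[S\cup S']$ for disjoint $S,S'$, and $[U]^*+[S]=[U\setminus S]^*$ for $S\subseteq U$. These two identities give the following facts.
\begin{itemize}
\item[(C1)] A triple $(a,b,c)$ is compatible iff $(a,b)$ and $(a+b,c)$ are. The supports of the pairs are then contained in that of the triple.
\item[(C2)] Size is additive on compatible tuples, and their total size is at most $n$.
\item[(C3)] A heavy element has size at least $3n/5$. If $(a,b)$ is compatible and $a$ is heavy, then $a+b$ is heavy.
\end{itemize}

\begin{definition}
A pair or triple is \emph{live} if it is compatible and at least one of the following holds:
\begin{itemize}
\item[{\rm(i)}] its support is early;
\item[{\rm(ii)}] its total size is at most $2n/5$;
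\item[{\rm(iii)}] one of its entries is heavy.
\end{itemize}
We put $\kappa(a,b)=1$ if $a=0$, or $b=0$, or $(a,b)$ is live. Otherwise $\kappa(a,b)=0$.
\end{definition}

\begin{lemma}\label{assoc}
The function $\kappa$ is associative on $W$.
\end{lemma}

\begin{proof}
Let $a,b,c$ and their pairwise sums lie in $W$. If one of $a,b,c$ is $0$, then $\kappa(a,b)\kappa(a+b,c)$ is the value of $\kappa$ on the other two, whatever the order. So assume that none is $0$. Liveness of a triple does not depend on its order. It is therefore enough to show that $(a,b,c)$ is live iff $(a,b)$ and $(a+b,c)$ are live. By (C1) we may assume that all three tuples are compatible.

Suppose that the triple is live. Conditions (i) and (ii) pass to both pairs. If $a$ or $b$ is heavy, both pairs satisfy (iii), by (C3). If $c$ is heavy, then $(a+b,c)$ satisfies (iii), and $(a,b)$ satisfies (ii) by (C2).

Conversely, suppose that both pairs are live but the triple is not. Then its support $U$ is not early, its total size exceeds $2n/5$, and none of $a,b,c$ is heavy.

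\emph{Case 1: neither $a$ nor $b$ is starred.} Write $a=[S]$ and $b=[S']$. The pair $(a+b,c)$ has the same support and total size as the triple, so it can be live only because $a+b$ is heavy. Hence $|S|+|S'|\ge3n/5$, and $(a,b)$ can be live only by (i). By (F4), $S$ and $S'$ are subsets of $C_h$. Since $a$ and $b$ are not heavy, both sets have fewer than $3n/5$ elements. Then (G) gives $|S|,|S'|\le n/5$, a contradiction.

\emph{Case 2: one of $a,b$ is starred.} By symmetry write $a=[U]^*$, $b=[S]$ and $c=[S']$. The pair $(a,b)$ has support $U$, so it can be live only by (ii). Thus $a+b=[U\setminus S]^*$ has size at most $2n/5$, and it is not heavy. So $(a+b,c)$ can be live only by (i), and (F4) gives $U\setminus S\subseteq C_h$. Since $|U\setminus S|\ge3n/5$, condition (G) gives $|U\setminus S|\ge4n/5$, that is, $\|a+b\|\le n/5$. Moreover $S'\subseteq U\setminus S\subseteq C_h$ and $c$ is not heavy, so (G) gives $\|c\|\le n/5$. The total size is then at most $2n/5$, a contradiction.
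\end{proof}

\begin{proposition}\label{long}
Every {\rm IMTL}-proof of $\f_n$ has at least $2^{\varepsilon n}/6$ lines.
\end{proposition}

\begin{proof}
Suppose that there is a shorter proof. Take $W$ from Lemma~\ref{sound}, then $\sigma$ from Lemma~\ref{gap}, and let $\kappa$ be as above. Define an $\mathbf A_\kappa$-evaluation by $e(q_{k,1-\sigma(k)})=(0,0)$ for every $k$, and $e(p)=(\omega(p),1)$ for all other variables. By Lemmas~\ref{sound} and~\ref{assoc}, $e(\f_n)=1$. We now compute $e(\f_n)$ directly.

The formula $\pi_{k,j}$ has the value of $q_{k,1-j}\to q_{k,j}$. This is $1$ if $j=\sigma(k)$, and $(0,0)$ otherwise. Consider the conjunct of $\gamma_\tau$ indexed by $\alpha$. By (\ref{cons}), its antecedent and consequent have values in $H$ with the same first coordinate. If $\alpha$ disagrees with $\sigma$, the antecedent has second coordinate $0$. If $\alpha$ agrees with $\sigma$, the consequent has second coordinate $\kappa([C_\tau]^*,[\{y_\tau\}])$. This equals $1$, because the pair is compatible and has total size $1$. In both cases the conjunct has value $1$. Hence $e(\gamma_\tau)=1$ for all $\tau$, and $e(\Gamma_m)=e(P_0)$.

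Every product formed in evaluating $P_0$ either has a factor $1$ or comes from a compatible pair with support contained in $C_0$. Such a pair is live by (i), so $e(P_0)=(T,1)$.

The pair $([C_m^-],[C_m^+])$, on the other hand, is not live. Its support $C_m$ is not early, its total size is $n$, and both entries have size $n/2<3n/5$. So $e(P_m)=(T,0)<e(\Gamma_m)$, and $e(\f_n)\ne1$, a contradiction.
\end{proof}

\subsection{The speed-up for truth-preserving and degree-preserving logics}

\begin{theorem}[Exponential speed-up]\label{main}
Let $\LL$ be a base logic between {\rm MTL} and {\rm IMTL}, and let $\LL'$ be a consistency expansion of $\LL$, for instance $\LL_\bo$. The formulas $\f_n$, defined for infinitely many $n$, are theorems of {\rm MTL} of length $O(n)$. They have $\LL'$-proofs with $O(n)$ lines and $O(n^2)$ symbols, whereas $\lambda_\LL(\f_n)=2^{\Omega(n)}$.
\end{theorem}

\begin{proof}
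Each of the finitely many schemata of $\LL$ is derivable in IMTL, so $\lambda_{\rm IMTL}(\f_n)=O(\lambda_\LL(\f_n))$. Now apply Propositions~\ref{short} and~\ref{long}.
\end{proof}

The lower bound persists if new variables may be introduced as abbreviations, as in extended Frege systems. Indeed, substituting the abbreviated formulas back turns each definition into an instance of $\psi\leftrightarrow\psi$.

The LFIs of~\cite{CEG} are the degree-preserving companions $\LL_\bo^{\le}$. The calculus of a companion $\mathrm K^{\le}$ has the axioms of $\mathrm K$ and the adjunction rule for $\wedge$. Modus ponens is restricted to implications that are theorems of $\mathrm K$, and the other rules of $\mathrm K$ are restricted to theorems. We count the lines of a derivation together with those of the $\mathrm K$-proofs of its side conditions. Without this convention, every consequence of one premise would follow in a single step.

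\begin{corollary}
Let $\LL$ and $\LL'$ be as in Theorem~\ref{main}. Counting the proofs of side conditions, $P_m$ can be derived from $\Gamma_m$ in $O(n)$ lines in $(\LL')^{\le}$, but needs $2^{\Omega(n)}$ lines in $\LL^{\le}$.
\end{corollary}

\begin{proof}
For the upper bound, apply restricted modus ponens with the theorem $\f_n$. For the lower bound, take a derivation in $\LL^{\le}$, keep its side proofs, and replace each other line $\psi$ by $\Gamma_m\to\psi$. With $O(1)$ additional lines per inference, this becomes an $\LL$-proof of $\f_n$.
\end{proof}

\section{About the optimality of the speed-up}\label{opt}

Condition (E2) allows us to remove the new connective by going through all its possible values. This shows that Theorem~\ref{main} can be improved only in the constant of the exponent.

\begin{theorem}[Exponential elimination]\label{upper}
Let $\LL'$ be a consistency expansion of a base logic $\LL$. If a $\st$-free formula $\f$ has an $\LL'$-proof of $\ell$ lines, then $\lambda_\LL(\f)\le2^{O(\ell)}$.
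\end{theorem}

\begin{proof}
By Lemma~\ref{skeleton} we may assume that the subformulas of the proof that begin with $\st$ are $\st\psi_1,\dots,\st\psi_k$, in order of length, with $k=O(\ell)$. Read a word $\rho\in\{0,1\}^k$ as a list of answers, where $\rho_j=1$ means that $t(\psi_j)=1$. Let $\psi^\rho$ result from $\psi$ by replacing each outermost $\st\psi_j$ with the truth constant that (E2) prescribes for the answer $\rho_j$. The formula $t(\psi_j^\rho)$ depends only on the prefix $u=\rho_1\dots\rho_{j-1}$, and we call it $\theta_u$. Define
\[
\delta_\emptyset=\f,\qquad\delta_{u0}=\delta_u\vee\theta_u,\qquad\delta_{u1}=\delta_u.
\]
We prove the formulas $\delta_\rho$, for $\rho\in\{0,1\}^k$, in lexicographic order, using $O(\ell)$ new lines for each. The last one is $\delta_{1\dots1}=\f$, so this proves the theorem.

Fix $\rho$. Going backwards through its prefixes $u$, we prove all the implications $\delta_u\to\delta_\rho$ in $O(k+1)$ lines. If $u0$ is a prefix of $\rho$, we obtain $\theta_u\to\delta_\rho$. If $u1$ is a prefix of $\rho$, then $\delta_{u01\dots1}=\delta_u\vee\theta_u$ has already been proved, and we obtain $\theta_u\vee\delta_\rho$.

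Next we prove $\psi^\rho\vee\delta_\rho$ for each line $\psi$ of the given proof, in turn. Suppose that $\psi$ is obtained by an instance of the schema $F_1,\dots,F_j\,/\,F$. Each subformula $\st G$ of the schema inherits an answer from its instance, so the translation $(\cdot)^\rho$ also applies to the schema. With a new variable $\delta$, consider the $\st$-free rule whose conclusion is $F^\rho\vee\delta$ and whose premises are:
\begin{itemize}
\item $F_1^\rho\vee\delta,\dots,F_j^\rho\vee\delta$;
\item $t(G^\rho)\vee\delta$ for each $\st G$ with answer $1$;
\item $t(G^\rho)\to\delta$ for each $\st G$ with answer $0$.
\end{itemize}
This rule is valid in every $\LL$-chain. That is clear if $\delta=1$. If $\delta<1$, the premises force $t(G^\rho)=1$ exactly when the answer is $1$. By induction, each subformula $G$ of the schema then has the value of $G^\rho$ in the expansion given by (E2). Since that expansion is an $\LL'$-chain, $F^\rho=1$.

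Only finitely many such rules arise, and the required instances of their premises have been proved. So each line costs $O(1)$. We end with $\f\vee\delta_\rho$, and $\f\to\delta_\rho$ gives $\delta_\rho$.
\end{proof}

\section{The case of weak nilpotent minimum logics}\label{secwnm}

In Section~\ref{speed}, a formula containing $\bo$ could select among exponentially many products. Over WNM there are few values to select from, and the exponential speed-up disappears. In this section $\LL$ extends WNM by finitely many axiom schemata. Examples are nilpotent minimum logic and the prelinear quasi-Nelson logic, whose consistency operators are studied in~\cite{FGR}.

In a WNM-chain, $x\conj y$ is $0$ or $x\wedge y$. Consequently $x\to y$ is $1$ or $\neg x\vee y$, and every square is idempotent.

A \emph{statement} is built by the classical connectives ``not'' and ``and'' from expressions $[\theta]$, where $\theta$ is a formula of $\LL$. The other classical connectives are abbreviations. Under an evaluation in an $\LL$-chain, $[\theta]$ is true iff $\theta$ has value $1$. A schematic rule for statements may contain letters for formulas and letters for statements. It is \emph{sound} if it preserves truth in every $\LL$-chain under every interpretation of its letters. The next lemma uses a double negation translation with the goal in place of falsity, an idea familiar from~\cite{Fri}.

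\begin{lemma}\label{classical}
Fix a finite set of sound rules. If they derive $[\f]$ in $k$ steps, then $\lambda_\LL(\f)=O(k)$.
\end{lemma}

\begin{proof}
Put $\nu\theta=\theta^2\to\f$. Translate statements into formulas by
\[
[\theta]^\dagger=\theta,\qquad(\text{not }B)^\dagger=\nu B^\dagger,\qquad(B\text{ and }C)^\dagger=B^\dagger\wedge C^\dagger.
\]
Let $B_1,\dots,B_j\,/\,B$ be a sound rule. We claim that $\nu\nu B_1^\dagger,\dots,\nu\nu B_j^\dagger\,/\,\nu\nu B^\dagger$ is valid in $\LL$-chains, where $\f$ and the statement letters are treated as new variables.

Suppose that in a chain $\mathbf A$ the premises have value $1$ and the conclusion does not. Let $f$ be the value of $\f$, and let $F=\{x:x^2>f\}$. This set contains the value of $\nu B^\dagger$. It is a filter because squares are idempotent, and $f\notin F$. If $x\notin F$, then $\nu x=1\in F$. If $x\in F$, then $\nu x\notin F$, since otherwise $f\in F$.

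Declare a statement letter true iff its value is in $F$. By induction, a statement $C$ is then true in $\mathbf A/F$ iff the value of $C^\dagger$ is in $F$. So all the $B_i$ are true in $\mathbf A/F$, and $B$ is false. But $\mathbf A/F$ is an $\LL$-chain, since $\LL$ is an axiomatic extension. This contradicts soundness and proves the claim.

Thus $\nu\nu\f$ has a proof of $O(k)$ lines. As $\nu\f$ is an instance of (A2), $\f$ follows in $O(1)$ more lines.
\end{proof}

\begin{theorem}[Polynomial elimination]\label{wnm}
Let $\LL$ extend {\rm WNM} by finitely many axiom schemata, and let $\LL'$ be a consistency expansion of $\LL$. There is a polynomial $Q$ such that $\lambda_\LL(\f)\le Q(\ell)$ whenever the $\st$-free formula $\f$ has an $\LL'$-proof of $\ell$ lines.
\end{theorem}

\begin{proof}
By Lemma~\ref{skeleton}, assume that the proof has $O(\ell)$ subformulas. The \emph{literals} are $\0$, $\1$, and the formulas $p$, $\neg p$, $\neg\neg p$ for the variables $p$ of the proof. There are $O(\ell)$ of them. Write $a\approx b$ for $[a\leftrightarrow b]$.

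For a binary connective $\#$, let $R_\#(a_1,a_2,b)$ be the statement $(a_1\mathbin{\#}a_2)\approx b$. With $t$ and $i$ as in (E2), let $R_\st(a,b)$ be
\[
([t(a)]\text{ and }b\approx\overline{i})\quad\text{or}\quad(\text{not }[t(a)]\text{ and }b\approx\neg\overline{i}).
\]
In all cases $R_\#(\vec a,b)$ says that $b$ is the value of $\#$ at $\vec a$, in the chain expanded according to (E2). For literals $\vec a$, this value is that of $\0$, $\1$, some $a_j$, or $\neg a_1$, where $\neg\neg\neg p$ is replaced by $\neg p$. So the disjunction of $R_\#(\vec a,b)$ over these literals $b$ is an instance of one of finitely many sound schemata.

For each subformula $\psi$ of the proof and each literal $b$, define a statement $V(\psi,b)$. If $\psi$ is a variable or $\0$, it is $\psi\approx b$. If $\psi=\#(\vec\psi\,)$, it is the disjunction, over all tuples $\vec a$ of literals, of the statements
\[
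R_\#(\vec a,b)\text{ and }V(\psi_j,a_j)\text{ for all }j.
\]
By induction on $\psi$ we derive the following statements, for all literals involved:
\begin{itemize}
\item[(a)] the disjunction of $V(\psi,b)$ over all $b$;
\item[(b)] if $\psi=\#(\vec\psi\,)$, then $V(\psi,b)$ and all the $V(\psi_j,a_j)$ together imply $R_\#(\vec a,b)$;
\item[(c)] $V(\psi,b)$ and $V(\psi,b')$ imply $b\approx b'$;
\item[(d)] if $\psi$ is $\st$-free, then $V(\psi,b)$ implies $\psi\approx b$.
\end{itemize}
The atomic case is immediate. For (a), distinguish cases by (a) for the arguments and use the disjunction noted above. For (b), distinguish cases by the definition of $V(\psi,b)$, apply (c) to the arguments, and replace equals in $R_\#$. For (c) and (d), distinguish cases by (a) for the arguments and apply (b). Then use, respectively, that $R_\#$ determines its last argument up to $\approx$, and (d) for the arguments.

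Next, for each line $\psi$ of the proof in turn, we derive:
\begin{itemize}
\item[(e)] $V(\psi,b)$ implies $[b]$.
\end{itemize}
Let $\psi$ be obtained from a schema with conclusion $F$ by a substitution $s$. By (a), distinguish cases by choosing a literal $b_G$ with $V(s(G),b_G)$ for each subformula $G$ of the schema. In each case, (b) supplies the statements $R_\#$ that link the $b_G$, and (e) supplies $[b_G]$ for each premise $G$. These statements imply $[b_F]$ by a rule that depends only on the schema and is sound by (E2). Now (c) gives (e) for $\psi$.

Finally, (a), (d) and (e) for $\f$ give $[\f]$.

Each case distinction above ranges over a bounded number of literals, and so has polynomially many cases. Each case uses boundedly many instances of a fixed finite set of sound rules. Introducing or eliminating a disjunction of polynomially many statements takes polynomially many steps with fixed classical rules. The whole derivation therefore has polynomially many steps, and Lemma~\ref{classical} applies.
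\end{proof}

\section{Concluding remarks}\label{concl}

Over MTL and IMTL, the consistency operator of~\cite{CEG} adds no theorems in the original language, yet it can shorten proofs by an exponential, and by no more. This is due to its inference rules. If (Cong) and (Coh) are omitted, we can replace each outermost $\bo\psi$ by $\1$ when $\psi$ is the formula $\0$ or $\1$, and by $\0$ otherwise. The three axioms for $\bo$ then become instances of finitely many theorems of MTL, so the operator is eliminated at linear cost.

Two questions are left open. The first concerns H\'ajek's logic BL and \L ukasiewicz logic. Theorem~\ref{upper} applies to them, but our lower bound does not, since the chains $\mathbf A_\kappa$ need not satisfy divisibility. The second concerns calculi with a substitution rule. Lemma~\ref{sound} follows a single evaluation through a proof, so it gives no lower bound for them.

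\end{document}
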